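# Self-Consistent Stochastic Training Turns Censored Time-to-Event Data into Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Flexible models for the conditional survival function are usually fitted by stochastic gradient steps on small batches, and the distribution of the fitted weights is unknown. We give an update for which this distribution is explicit. It uses one subject at a time and needs no risk sets and no censoring model. For this update, the self-consistent equations become a detailed balance condition: the normal law centered at the true weights, with variance equal to the learning rate, is exactly invariant. Our main theorem shows that one pass through $N$ records reaches this law in total variation, even when the number of weights is within a polylogarithmic factor of $N$. Two consequences follow. First, if the log hazard has smoothness $s>(p+1)/2$ in time and $p$ covariates, training converts censored data into a Gaussian white noise observation of the log hazard, with noise variance of order $\log N/N$. No procedure can do this when $s<(p+1)/2$. Second, a version using pairs of subjects gives joint Gaussian inference and root-$N$ confidence intervals in the Cox model with $N/\mathrm{polylog}\,N$ covariates, without sparsity or a Gaussian design.

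## 1 Introduction

Censored time-to-event data are used to predict individual risk and to decide which covariates affect it. Both tasks call for a statement of uncertainty. Classical theory provides one for the Kaplan–Meier estimator and for the Cox model with few covariates. Much less is known for a large model trained by stochastic gradients.

Kim, Wang and Lu (2025) extended the self-consistent equation of Efron (1967) to conditional survival functions. Their method, SCENE, trains a generator on small batches with a constant learning rate. Their theory concerns the exact solution of a min-max problem, and they assess the variability of the trained estimator by simulation. They also rank covariates by comparing trained weights with the weights of auxiliary noise inputs. This raises a basic question: can training on the self-consistent equations return weights whose distribution is known? Three lines of earlier work bear on it.

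First, in fixed dimension, stochastic gradient iterates are approximately normal when the learning rate is small (Pflug, 1986), and their averages are asymptotically normal (Polyak and Juditsky, 1992). For a non-quadratic loss, the stationary law is generally unknown and has a bias proportional to the learning rate (Dieuleveut et al., 2020). Small-batch methods for Cox-type models appear in Kvamme et al. (2019) and Tarkhan and Simon (2020). Musta and Patilea (2026) construct kernel-based confidence bands from streaming survival data.

Second, general normal approximations for likelihood estimators with $d$ parameters require $d^2/N\to0$, up to logarithms (Portnoy, 1988; He and Shao, 2000). The obstacle is a bias of order $d/N$. The jackknife extends the range to about $N^{2/3}$ (Lin et al., 2024). Higher-order corrections go further for individual smooth functionals in certain models (Koltchinskii, 2022). Other approaches assume sparsity (Fang et al., 2017) or a Gaussian design (Sur and Candès, 2019; Zhang et al., 2022).

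Lastly, several uncensored nonparametric experiments are asymptotically equivalent to Gaussian white noise when the smoothness exceeds half the dimension (Brown and Low, 1996; Nussbaum, 1996; Grama and Nussbaum, 1998; Reiß, 2008). Explicit one-way reductions with a logarithmic loss are used in average-case complexity (Brennan et al., 2018). With censored data, the local information depends on an unknown and possibly irregular censoring law. We know of no earlier reduction in that setting. Nor do we know of a total variation approximation for Cox or logistic regression with a general design and $d$ close to $N$.

This paper makes four contributions.

- We give a stochastic update for which $\mathcal N(\beta^*,\gamma I)$ is exactly invariant, where $\beta^*$ is the true weight vector and $\gamma$ is any learning rate (Theorem 1).
- We prove that one pass reaches this law in total variation for $d=o(N/\log^5N)$ (Theorem 2). This is the main result.
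- We reduce model-free conditional survival analysis to the Gaussian white noise model, and show that the required smoothness threshold is sharp (Theorem 3).
- We obtain asymptotically independent normal measures of variable importance, and root-$N$ confidence intervals, in the high-dimensional Cox model (Proposition 2 and Theorem 4).

Section 2 recalls the self-consistent equations, and Section 3 turns them into a training rule. Section 4 gives the distribution of the trained weights and its consequences. Section 5 discusses limitations. Proofs and supporting lemmas are in the appendices.

## 2 Self-Consistent Equations for Conditional Survival Functions

### 2.1 Notation and formulation

Let $T$ be the survival time, $C$ the censoring time and $X\in\mathbb R^p$ the covariates, with $T$ and $C$ independent given $X$. We observe independent copies of $(\tilde T,\Delta,X)$, where $\tilde T=\min(T,C)$ and $\Delta=I(T\le C)$. Time is scaled so that the period of interest is $[0,1]$. A bounded log hazard $f$ defines the survival function
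$$S_f(t|x)=\exp\Big\{-\int_0^te^{f(u,x)}\,du\Big\}.$$
The true log hazard is $f^*$.

We write $\sigma(y)=1/(1+e^{-y})$ and $|\cdot|$ for the Euclidean norm. The law of a random element is $\mathcal L(\cdot)$. Kullback–Leibler divergence and total variation distance are denoted by KL and TV.

### 2.2 The conditional equations

In terms of observed variables, the equations of Kim et al. (2025) are
$$S(t|x)=P(\tilde T>t\mid X=x)+S(t|x)\,E\Big[\frac{(1-\Delta)I(\tilde T\le t)}{S(\tilde T|x)}\,\Big|\,X=x\Big],\qquad 0\le t\le1. \tag{1}$$
The true survival function solves (1) for every censoring distribution.

We use models $f=\beta^\top\phi$, where $\phi(t,x)\in\mathbb R^d$ is a fixed feature map. It may be a basis expansion or the last hidden layer of a network whose hidden weights are held fixed.

## 3 Reformulation of the Self-Consistent Equations as Detailed Balance

### 3.1 Contests between event times

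For each subject, generate an independent standard exponential time $V$ and put $T^\circ=\min(\tilde T,V)$. Call the contest *decided* if $T^\circ\le1$ and either $V<\tilde T$ or $\Delta=1$. Its outcome is $Y=I(\tilde T\le V)$, which records whether the real event came first.

**Proposition 1.** *For bounded measurable $f$, the function $S_f$ solves (1) for almost every $x$ if and only if*
$$P(Y=1\mid T^\circ,X,\text{ decided})=\sigma\{f(T^\circ,X)\}\quad\text{almost surely}.$$

Set $Z=\phi(T^\circ,X)$ for a decided contest and $Z=0$ otherwise. We call $(Z,Y)$ a *record*. If $f^*=\beta^{*\top}\phi$, then
$$P(Y=1\mid Z)=\sigma(\beta^{*\top}Z)\quad\text{on }\{Z\ne0\}. \tag{2}$$

In the Cox model $\lambda(t|x)=\lambda_0(t)e^{\beta^{*\top}x}$, two real subjects can compete instead. Their contest is decided if the earlier observed time is an event. In that case set $Z=X_1-X_2$ and $Y=I(T_1<T_2)$; otherwise set $(Z,Y)=(0,0)$. The ratio of the two hazards is $e^{\beta^{*\top}(X_1-X_2)}$ at all times, so (2) holds for every baseline hazard. Here $N$ records use $2N$ subjects.

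Such reductions to binary outcomes are familiar from case-base sampling (Hanley and Miettinen, 2009) and from partial likelihood on p…airs (Tarkhan and Simon, 2020). From now on, $(Z_i,Y_i)$, $i=1,\dots,N$, are independent and identically distributed records.

### 3.2 A stochastic update with an exact law

> **Algorithm 1.** Input: a learning rate $\gamma>0$. Draw $\omega_0\sim\mathcal N(0,\gamma I_d)$. For $i=1,\dots,N$:
>
> 1. Compute $r_i=\sigma\{\omega_{i-1}^\top Z_i+\gamma(Y_i-\tfrac12)|Z_i|^2\}$.
> 2. Generate $\tilde Y_i\sim\mathrm{Bernoulli}(r_i)$.
> 3. Set $\omega_i=\omega_{i-1}+\gamma(Y_i-\tilde Y_i)Z_i$.

The algorithm uses $O(d)$ memory and $O(d)$ operations per record. It differs from logistic stochastic gradient descent in two ways. A generated outcome replaces the fitted probability, and that probability is evaluated at the midpoint of the possible move.

**Theorem 1 (Exact law).** *Suppose (2) holds, and let $\gamma>0$ be arbitrary. If $\omega_{i-1}\sim\mathcal N(\beta^*,\gamma I)$ independently of $(Z_i,Y_i)$, then $\omega_i\sim\mathcal N(\beta^*,\gamma I)$. This also holds conditionally on $Z_i$.*

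The invariant law involves neither the censoring distribution nor the covariate distribution.

**Remark 1.** Theorem 1 comes from resampling given a sufficient statistic. The same mechanism underlies the demon algorithm of Creutz (1983) and co-sufficient sampling (see Barber and Janson, 2022). The move probability has the form of Barker (1965). Chains driven by binary responses also appear in up-and-down designs (Durham and Flournoy, 1994). Invariance alone has no statistical use, because a stationary start requires knowing $\beta^*$. Moreover, when $Z$ takes values in a lattice, the chain is not even irreducible. The next section overcomes both difficulties.

## 4 Distribution of the Trained Weights

### 4.1 Convergence in total variation

To cover dense covariates and local bases together, divide the coordinates into $J$ blocks of equal size. Write $v_{(b)}$ for block $b$ of a vector $v$, and put
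$$\|v\|_*=\sqrt J\,\max_b|v_{(b)}|\ \ge\ |v|.$$
For dense covariates we take $J=1$, and $\|\cdot\|_*$ is the Euclidean norm.

**Assumption 1 (Design and curvature).** For a constant $L\ge1$:

1. Almost surely, $Z$ is nonzero in at most one block and $|Z|^2\le Ld$. Also $E(ZZ^\top)\preceq LI$.
2. $\|\beta^*\|_*\le L$.
3. $E[\sigma'(\beta^{*\top}Z)\min\{1,(v^\top Z)^2\}]\ge|v|^2/L$ whenever $\|v\|_*\le1$.

The last condition is a truncated lower bound on the information matrix. We verify the assumption in both applications below. The distribution of $Z$ may be discrete.

**Theorem 2.** *Suppose (2) and Assumption 1 hold. There are constants $A_0,c>0$, depending only on $L$, such that for all $\gamma\ge1/N$ and $0\le i\le N$,*
$$\mathrm{KL}\{\mathcal L(\omega_i)\,\|\,\mathcal N(\beta^*,\gamma I)\}\le A_0N^3\Big[e^{-c\gamma i}+\exp\{-c(N\gamma^2d)^{-1/3}\}\Big]. \tag{3}$$
*In particular, for every $m>0$ there is $A=A(L,m)$ such that, if $\gamma=A\log N/N$ and $d=o(N/\log^5N)$, then for all large $N$,*
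$$\mathrm{TV}\{\mathcal L(\omega_N),\ \mathcal N(\beta^*,\gamma I)\}\le N^{-m}. \tag{4}$$

The choice $\gamma=\log^2N/N$ requires no knowledge of $L$. It gives (4) for every $m$ when $d=o(N/\log^7N)$.

Because (4) is a bound in total variation, it applies to every test, confidence set or selection rule computed from the whole vector $\omega_N$. The covariance is set by the user and need not be estimated. The theorem also covers ordinary logistic regression, since it uses the data only through (2).

**Remark 2.** The proof has three parts. Each step reduces relative entropy by an amount that controls finite differences of the log density ratio. The Gaussian initialization keeps the density analytic and nearly flat over many jump lengths, even for lattice designs. Finite differences therefore control derivatives, and the Gaussian logarithmic Sobolev inequality applies.

### 4.2 Model-free conditional survival functions

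For $s>0$ and $B\ge1$, let $\mathcal P(s,B)$ contain all laws with the following properties:

- $X$ has a density on $[0,1]^p$ with values in $[1/B,B]$;
- $P(C\ge1\mid X)\ge1/B$;
- $f^*$ has Hölder norm of order $s$ at most $B$ on $[0,1]^{p+1}$.

Hazards need not be proportional. No smoothness is imposed on the censoring law or the covariate density.

Let $\mathbb G_{f,\gamma}$ be the law of the white noise observation with drift $f$ and noise variance $\gamma$. In any orthonormal basis $(\phi_j)$ of $L_2([0,1]^{p+1})$, its coordinates are independent $\mathcal N(\int f\phi_j,\gamma)$.

Partition $[0,1]^{p+1}$ into $J$ equal cubes. Let $\phi$ be an orthonormal basis of the piecewise polynomials of degree at most $\lfloor s\rfloor$, with one block for each cube. Run Algorithm 1 on the contests with generated times. Then complete $\phi$ to a basis of $L_2$, and extend $\omega_N$ by independent $\mathcal N(0,\gamma)$ coordinates. Call the result $\hat{\mathbb Y}$.

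**Theorem 3 (Reduction to white noise).**

*(a) Let $s>(p+1)/2$. There is $A=A(s,p,B)$ such that, with $\gamma=A\log N/N$ and $J\asymp N/\log^6N$,*
$$\sup_{\mathcal P(s,B)}\mathrm{TV}\{\mathcal L(\hat{\mathbb Y}),\mathbb G_{f^*,\gamma}\}=O\big(N^{1/2}J^{-s/(p+1)}\big)\longrightarrow0.$$

*(b) Let $s<(p+1)/2$ and $\gamma=N^{-1+o(1)}$. If $\hat{\mathbb Y}$ is replaced by any randomized function of the $N$ censored observations, the supremum tends to one.*

Part (a) transfers any white noise procedure to censored data, changing its error probabilities by $o(1)$. Examples include adaptive estimators, tests of structure, and confidence bands. A band $f_-\le f^*\le f_+$ yields the simultaneous band
$$S_{f_+}(t|x)\le S_{f^*}(t|x)\le S_{f_-}(t|x)\qquad\text{for all }t,x.$$
Its coverage holds asymptotically and uniformly over the censoring laws in $\mathcal P(s,B)$.

### 4.3 Variable importance

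Consider the Cox model with $d=p$ covariates and cumulative baseline hazard $\Lambda_0$, and use contests between pairs.

**Proposition 2.** *Suppose that, for some $B\ge1$ and $t_0>0$,*
$$|\beta^*|\le B,\qquad |X|^2\le Bd,\qquad \mathrm{Cov}(X)\succeq I/B,\qquad \sup_{|u|=1}E(u^\top X)^4\le B,$$
*and that $\Lambda_0(t_0)\ge1/B$ and $P(C\ge t_0\mid X)\ge1/B$. Then Assumption 1 holds with $J=1$ and $L$ depending only on $B$.*

Up to the error in (4), the scores $\omega_{N,j}/\sqrt\gamma$ are therefore independent $\mathcal N(\beta_j^*/\sqrt\gamma,1)$. This is so even when the covariates are correlated and affect censoring. The weight of an irrelevant covariate is distributed as an auxiliary $\mathcal N(0,\gamma)$ variable. In particular, the procedure of Benjamini and Hochberg (1995) at level $\alpha$ has false discovery rate at most $\alpha+N^{-m}$.

For a single contrast, averaging removes the logarithm from the variance. Run Algorithm 1 $K$ times on the same records, with independent internal randomness. Put $n_0=\lceil N/\sqrt{\log N}\rceil$. For a deterministic unit vector $e$, define
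$$\hat\tau_k=\frac1{N-n_0}\sum_{i=n_0}^{N-1}e^\top\omega_i^{(k)},\qquad k=1,\dots,K.$$
Let $\bar\tau$ and $\hat s^2$ be the sample mean and sample variance of these $K$ values. Let $\Sigma=E\{\sigma'(\beta^{*\top}Z)ZZ^\top\}$.

**Theorem 4 (Root-$N$ inference).** *Suppose (2) and Assumption 1 hold with $L$ fixed. Let $K\ge2$ be fixed, $\gamma=\log^2N/N$ and $d=o(N/\log^7N)$. Then*
$$\frac{\sqrt N(\bar\tau-e^\top\beta^*)}{\{(1+1/K)\,e^\top\Sigma^{-1}e\}^{1/2}}\Rightarrow\mathcal N(0,1),\qquad \frac{\bar\tau-e^\top\beta^*}{\hat s\sqrt{1+1/K}}\Rightarrow t_{K-1}.$$

The resulting interval requires no matrix inversion and no bias estimate.

## 5 Discussion

For a suitable stochastic update, self-consistency determines the whole distribution of the trained weights. One pass reaches that distribution with nearly as many weights as observations. Inference can then proceed as for a Gaussian mean with known covariance.

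The results have several limits. The reduction to white noise is one-sided and inflates the variance by a factor of order $\log N$, so it is not an asymptotic equivalence. The boundary case $s=(p+1)/2$ remains open. In the Cox model, Theorem 4 uses the information in pairs, which is generally less than that in the full partial likelihood.

We treat only right censoring and fixed feature maps, so the results do not describe SCENE's training of hidden layers. The logarithmic exponents have not been optimized, and we report no numerical experiments.

## Appendix A. Proofs

Let $\rho$ be the density of $\mathcal N(\beta^*,\gamma I_d)$. We use three standard Gaussian inequalities.

- **Logarithmic Sobolev** (Gross, 1975): $\mathrm{KL}(\mu\|\rho)\le\frac\gamma2\int|\nabla\log(\mu/\rho)|^2\mu$ for every smooth positive density $\mu$.
- **Poincaré:** $\mathrm{Var}_\rho(F)\le\gamma E_\rho|\nabla F|^2$.
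- **Concentration:** $P(|\xi|>\sqrt k+t)\le e^{-t^2/2}$ for $\xi\sim\mathcal N(0,I_k)$.

Constants hidden in $\lesssim$ depend only on $L$, or on $(s,p,B)$ in Section A.4.

### A.1 Proof of Proposition 1

Fix $x$ and omit it from the notation. Put $\bar F(t)=P(\tilde T>t)$ and $F_j(t)=P(\tilde T\le t,\Delta=j)$. Integration by parts gives
$$\frac{\bar F(t)}{S_f(t)}+\int_{[0,t]}\frac{dF_0}{S_f}-1=\int_{[0,t]}\frac{\bar F(u)e^{f(u)}\,du-dF_1(u)}{S_f(u)}.$$
Equation (1) says that the left side vanishes for all $t\le1$. It is therefore equivalent to $dF_1=e^f\bar F\,dt$ on $[0,1]$.

A contest is decided at time $t$ with $Y=1$ according to the measure $e^{-t}dF_1(t)$. It is decided with $Y=0$ according to $e^{-t}\bar F(t)\,dt$. The same identity is thus equivalent to the odds of $Y=1$ being $e^{f(t)}$. ∎

### A.2 Proof of Theorem 1

Condition on $Z_i=z$. There is nothing to prove if $z=0$. Otherwise put $a=\gamma z$, $\pi_1=\sigma(\beta^{*\top}z)$ and $\pi_0=1-\pi_1$. Split the update as
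$$\omega^+=\omega_{i-1}+Y_ia,\qquad r_i=\sigma(z^\top\omega^+-\gamma|z|^2/2),\qquad \omega_i=\omega^+-\tilde Y_ia. \tag{5}$$
If $\omega_{i-1}\sim\rho$, the conditional odds of $Y_i=1$ given $\omega^+=w$ are
$$\frac{\pi_1\rho(w-a)}{\pi_0\rho(w)}=\exp\{\beta^{*\top}z+(w-\beta^*)^\top z-\gamma|z|^2/2\}=\exp\{w^\top z-\gamma|z|^2/2\}.$$
These are the odds used to generate $\tilde Y_i$. Hence $(\omega^+,\tilde Y_i)$ has the same law as $(\omega^+,Y_i)$. It follows that $\omega_i$ has the same law as $\omega^+-Y_ia=\omega_{i-1}$. ∎

### A.3 Proof of Theorem 2

Let $\mu_i$ be the density of $\omega_i$. It is smooth and positive by formula (11) below. Define
$$u_i=\mu_i/\rho,\qquad v_i=\gamma\nabla\log u_i,\qquad H_i=\mathrm{KL}(\mu_i\|\rho),\qquad\theta=N\gamma^2d.$$
Theorem 1 and data processing give $H_i\le H_0=|\beta^*|^2/(2\gamma)\le L^2N/2$.

Let $c_0\le1$ be a sufficiently small constant depending only on $L$. If $\theta>c_0$, the preceding bound already implies (3). Otherwise put $q=\lfloor(c_0/\theta)^{1/3}\rfloor\ge1$. Since $N\gamma\ge1$,
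$$q^3\theta\le c_0,\qquad \gamma d\le\theta,\qquad d\le N. \tag{6}$$
The lemmas of Appendix B use this notation.

**Entropy loss.** Lemma 1 gives
$$H_i-H_{i+1}\ge e^{-1}E\{\sigma'(\beta^{*\top}Z)\,\mathcal I_i(Z)\}, \tag{7}$$
where
$$\mathcal I_i(z)=\int\min\{\mu_i(w),\mu_i(w+\gamma z)\}\,\min\Big\{1,\log^2\frac{u_i(w+\gamma z)}{u_i(w)}\Big\}\,dw.$$

**From differences to derivatives.** Fix $z$ with $|z|^2\le Ld$ and put $a=\gamma z$. Take $w$ in the set $G_a$ of Lemma 2. The function $\varphi(\zeta)=\log\{\mu_i(w+\zeta a)/\mu_i(w)\}$ is analytic on $|\zeta|\le2q$, with $|\varphi|\le\log2<1$. With $g=(w-\beta^*)^\top z$, we have
$$\psi(t):=\log\frac{u_i(w+ta)}{u_i(w)}=\varphi(t)+gt+\tfrac12\gamma|z|^2t^2,\qquad \psi'(0)=v_i(w)^\top z.$$

For integers $|l|<q$, put $x_l=|\psi(l+\frac12)-\psi(l-\frac12)|$. By (6), $q\gamma|z|^2\le1$. If $|g|>4$, then $x_0\ge2$. If $|g|\le4$, then every $x_l\le7$, and we apply Lemma 3 and the Cauchy–Schwarz inequality. In both cases,
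$$\min\{1,\psi'(0)^2\}\lesssim\min(1,x_0^2)+\sum_{|l|<q}|c_l|\min(1,x_l^2)+16^{-q}. \tag{8}$$

On $G_a$ we have $\mu_i\{w+(l\pm\frac12)a\}\ge\mu_i(w)/2$. Translating the integration variable in $\mathcal I_i(z)$ by $(l-\frac12)a$ therefore gives
$$\int_{G_a}\min(1,x_l^2)\,\mu_i(w)\,dw\le2\,\mathcal I_i(z)\qquad\text{for each }l.$$
Now integrate (8), using $\sum|c_l|\le\pi/2$ and $\mu_i(G_a^c)\le e^{-q}$. We obtain
$$\int\min\{1,(v_i^\top z)^2\}\,\mu_i\lesssim\mathcal I_i(z)+e^{-q}. \tag{9}$$

**From derivatives to entropy.** If $\|v\|_*\le4L$, applying Assumption 1(3) to $v/(4L)$ gives
$$E[\sigma'(\beta^{*\top}Z)\min\{1,(v^\top Z)^2\}]\ge|v|^2/(16L^3).$$
By Lemma 4, the set where $\|v_i\|_*>4L$ contributes $O(N^2e^{-q})$ to $\int|v_i|^2\mu_i$. Multiply (9) by $\sigma'(\beta^{*\top}z)$, average over $Z$, and use (7). This gives
$$\int|v_i|^2\mu_i\lesssim H_i-H_{i+1}+N^2e^{-q}.$$
By the logarithmic Sobolev inequality, the left side is at least $2\gamma H_i$. Thus, for constants $c,A_1>0$,
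$$H_{i+1}\le e^{-c\gamma}H_i+A_1N^2e^{-q}.$$
Iteration gives $H_i\le e^{-c\gamma i}L^2N/2+A_1N^3e^{-q}$, which proves (3).

If $\gamma=A\log N/N$ and $d=o(N/\log^5N)$, then $\theta^{-1/3}/\log N\to\infty$. Pinsker's inequality gives (4) for $A$ large enough. ∎

### A.4 Proof of Theorem 3

**Part (a).** Put $\beta^*=\int f^*\phi$ and $f_J=\beta^{*\top}\phi$. By scaling and the equivalence of norms on polynomials of fixed degree, $|\phi|^2\lesssim J\asymp d$, and the projection $f^*\mapsto f_J$ is bounded in the supremum norm. Taylor's theorem on each cube then gives
$$\eta:=\|f^*-f_J\|_\infty\lesssim J^{-s/(p+1)}.$$

Replace the log hazard on $[0,1]$ by $f_J$, keeping the law of $(X,C)$. Given $(X,C)$, the KL divergence between the two laws of $T$ censored at time 1 is
$$\int_0^1S_{f^*}e^{f^*}\{e^{f_J-f^*}-1-(f_J-f^*)\}\,dt\lesssim\eta^2.$$
Hence the replacement changes the law of the output by $O(\sqrt N\eta)$ in total variation.

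Under the new law, (2) holds by Proposition 1. On decided contests, $(T^\circ,X)$ has subdensity
$$p_X(x)\,e^{-t}\,P(\tilde T>t\mid X=x)\,\{1+e^{f_J(t,x)}\},$$
where $p_X$ is the covariate density. This is bounded above and away from zero almost everywhere. We check the three parts of Assumption 1.

1. Part 1 follows from the upper bound on the subdensity, orthonormality, and $|\phi|^2\lesssim d$.
2. Bessel's inequality on each cube gives $|\beta^*_{(b)}|\le B/\sqrt J$, which is part 2.
3. If $\|v\|_*\le1$, then $|v^\top\phi|\lesssim1$, so $\min\{1,(v^\top\phi)^2\}\gtrsim(v^\top\phi)^2$. Since $f_J$ is bounded, part 3 follows from the lower bound on the subdensity.

Apply (4) with $m=s/(p+1)$. Under the new law, $\hat{\mathbb Y}$ is within $N^{-m}$ of $\mathbb G_{f_J,\gamma}$ in total variation. Finally, $\mathrm{TV}(\mathbb G_{f_J,\gamma},\mathbb G_{f^*,\gamma})\le\eta/\sqrt\gamma\le\sqrt N\eta$. Adding the three errors proves (a).

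**Part (b).** We adapt the sign-recovery idea of Brown and Zhang (1998). Take $X$ uniform and $C\equiv1$. Choose $\epsilon>0$ with $2s(1+\epsilon)<p+1$, and use $J\asymp N^{1+\epsilon}$ cubes. Let $\chi_b$ be rescaled copies of a nonzero smooth bump with values in $[0,1]$, supported inside the cubes. For independent uniform signs $\varepsilon_b$, put
$$f_\varepsilon=a\sum_b\varepsilon_b\chi_b,\qquad a=c_1J^{-s/(p+1)}.$$
For small $c_1$, all these laws belong to $\mathcal P(s,B)$. Put $D=a\sqrt{J/\gamma}$. Our choices give
$$D/\sqrt J\to\infty,\qquad D/(Na)\to\infty,\qquad D/J\to0.$$

From white noise, guess $\varepsilon_b$ by the sign of the coordinate along $\chi_b$. The guesses are independent, and each is correct with probability at least $\frac12+2c_2D/J$ for a constant $c_2>0$. By Chebyshev's inequality, more than $J/2+c_2D$ are correct with probability tending to one.

The censored-data likelihood is proportional to
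$$\exp\Big[\sum_i\Big\{\Delta_if_\varepsilon(\tilde T_i,X_i)-\int_0^{\tilde T_i}e^{f_\varepsilon(t,X_i)}dt\Big\}\Big],$$
which factorizes over cubes. The signs are therefore independent given the data. Their posterior log odds $\ell_b$ satisfy $\sum_b|\ell_b|\le N(2a+2\sinh a)\lesssim Na$.

Given the data and any randomized guesses, the number of correct guesses has mean at most $J/2+\sum_b|\ell_b|/4$ and variance at most $J/4$. It exceeds $J/2+c_2D$ with probability tending to zero. Applying this to guesses computed from any proposed $\hat{\mathbb Y}$ shows that the total variation distance, averaged over $\varepsilon$, tends to one. ∎

### A.5 Proof of Proposition 2

Parts 1 and 2 of Assumption 1 follow directly from the stated bounds. For part 3, fix a unit vector $u$ and put $\xi=u^\top(X_1-X_2)$. Then $E\xi^2\ge2/B$ and $E\xi^4\le16B$. The Paley–Zygmund inequality gives $P(\xi^2\ge1/B)\ge1/(16B^3)$.

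By Markov's inequality, there is $M=M(B)$ such that the event
$$\xi^2\ge1/B,\qquad|\beta^{*\top}X_1|\le M,\qquad|\beta^{*\top}X_2|\le M$$
has probability at least $1/(32B^3)$. Given such covariates, the contest is decided with probability at least $B^{-2}\{1-\exp(-e^{-M}/B)\}$. When it is decided, for $v=|v|u$ with $|v|\le1$,
$$\sigma'(\beta^{*\top}Z)\min\{1,(v^\top Z)^2\}\ge\sigma'(2M)\,|v|^2/B.$$
Taking expectations proves part 3. ∎

### A.6 Proof of Theorem 4

Assumption 1 gives $I/L\preceq\Sigma\preceq LI$. Put $h=\Sigma^{-1}e$ and $n=N-n_0$, so that $|h|\le L$ and $n/N\to1$.

Consider one run. Write $\tilde Y_i=I(U_i\le r_i)$ with independent uniform $U_i$, and put $Y_i'=I\{U_i\le\sigma(\beta^{*\top}Z_i)\}$. We claim that
$$\sqrt n(\hat\tau-e^\top\beta^*)=n^{-1/2}\sum_{i>n_0}h^\top Z_i(Y_i-Y_i')+o_P(1). \tag{10}$$
By (3), the law of $\omega_{n_0}$ is within $o(1)$ of $\rho$ in total variation. Also, $\omega_{n_0}$ is independent of the later records and uniforms. It suffices to prove (10) when $\omega_{n_0}\sim\rho$. All later iterates then have law $\rho$ by Theorem 1.

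Define
$$D(w,Z,Y)=(w-\beta^*)^\top Z+\gamma(Y-\tfrac12)|Z|^2,$$
$$F(w)=E[h^\top Z\{\sigma(\beta^{*\top}Z+D)-\sigma(\beta^{*\top}Z)\}],\qquad Q(w)=F(w)-e^\top(w-\beta^*).$$
The variables $m_i=h^\top Z_i(\tilde Y_i-Y_i')-F(\omega_{i-1})$ are martingale differences. The update rule gives
$$e^\top(\omega_{i-1}-\beta^*)=h^\top Z_i(Y_i-Y_i')-\gamma^{-1}h^\top(\omega_i-\omega_{i-1})-m_i-Q(\omega_{i-1}).$$
Sum over $i>n_0$ and divide by $\sqrt n$. The last three terms are negligible, as follows.

- The telescoping term is $O_P\{(\gamma n)^{-1/2}\}=o_P(1)$.
- For $w\sim\rho$, we have $E(D^2\mid Z,Y)\lesssim\gamma d$. Hence $Em_i^2\le E\{(h^\top Z)^2|D|\}\lesssim\sqrt{\gamma d}\to0$.
- Taking expectations in the last display shows that $E_\rho Q=0$ exactly. Moreover,
$$\nabla Q(w)=E[h^\top Z\{\sigma'(\beta^{*\top}Z+D)-\sigma'(\beta^{*\top}Z)\}Z],$$
so $|\nabla Q(w)|^2\le L\,E\{(h^\top Z)^2D^2\}$. The Poincaré inequality gives $E_\rho Q^2\lesssim\gamma^2d$. By the triangle inequality, $n^{-1/2}\sum Q(\omega_{i-1})$ has $L_2$ norm $O\{(N\gamma^2d)^{1/2}\}=o(1)$.

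This proves (10). Applying it to each run gives $\sqrt n(\hat\tau_k-e^\top\beta^*)=\xi_0-\xi_k+o_P(1)$. Here
$$\xi_0=n^{-1/2}\sum_{i>n_0}h^\top Z_i\{Y_i-\sigma(\beta^{*\top}Z_i)\},$$
and $\xi_k$ is the same sum with $Y_i$ replaced by the variable $Y_i'$ of run $k$.

These $K+1$ sums are uncorrelated. Each has variance $e^\top\Sigma^{-1}e\in[1/L,L]$. Their vectors of summands are independent over $i$ and bounded by $O(\sqrt{d/n})=o(1)$. By the Lindeberg theorem, the standardized sums converge jointly to independent standard normal variables. Both conclusions follow. ∎

## Appendix B. Supporting Lemmas

Throughout, (2), Assumption 1 and (6) hold, and $i\le N$.

**Lemma 1 (Entropy lost in one step).** *Inequality (7) holds for $i<N$.*

*Proof.* By convexity of KL, it suffices to bound the entropy loss conditionally on $Z_{i+1}=z$. The case $z=0$ is trivial. Otherwise use the decomposition (5), and compare the input laws $\mu_i$ and $\rho$.

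The map $(\omega,Y)\mapsto(\omega^+,Y)$ is a bijection, so the divergence between the two laws of $(\omega^+,Y)$ is $H_i$. The output is generated from $\omega^+$ alone, and it has law $\rho$ when the input does. By the chain rule and data processing, the loss is at least the expected divergence between the two conditional laws of $Y$ given $\omega^+$.

At $\omega^+=w+a$, these Bernoulli laws have log odds $t$ and $t+y$, where
$$t=\log\frac{\pi_1\mu_i(w)}{\pi_0\mu_i(w+a)},\qquad y=\log\frac{u_i(w+a)}{u_i(w)}.$$
Since $\sigma'(t+x)\ge e^{-|x|}\sigma'(t)$, Taylor's formula bounds their divergence from below:
$$\log\frac{1+e^{t+y}}{1+e^t}-y\sigma(t)\ge\sigma'(t)\,(|y|-1+e^{-|y|})\ge e^{-1}\sigma'(t)\min(1,y^2).$$
The density of $\omega^+$ at $w+a$ is $\pi_1\mu_i(w)+\pi_0\mu_i(w+a)$. Its product with $\sigma'(t)$ equals
$$\frac{\pi_0\pi_1\,\mu_i(w)\mu_i(w+a)}{\pi_1\mu_i(w)+\pi_0\mu_i(w+a)}\ge\sigma'(\beta^{*\top}z)\min\{\mu_i(w),\mu_i(w+a)\}.$$
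Integration over $w$ completes the proof. ∎

**Lemma 2 (Flatness of the density).** *Let $|a|^2\le L\gamma^2d$. There is a set $G_a$ with $\mu_i(G_a^c)\le e^{-q}$ such that, for $w\in G_a$, the function $m_w(\zeta)=\mu_i(w+\zeta a)/\mu_i(w)$ extends analytically to the complex disc $|\zeta|\le2q$ and satisfies $|m_w(\zeta)-1|\le1/2$ there.*

*Proof.* Fix the records and the generated outcomes $\tilde y\in\{0,1\}^i$. The final value $\omega_i=w$ then determines the whole path through $\omega_j=w-\gamma\sum_{j<l\le i}(Y_l-\tilde y_l)Z_l$. The map $\omega_0\mapsto\omega_i$ is a translation, so
$$\mu_i(w)=E\sum_{\tilde y}\mu_0(\omega_0)\prod_{j\le i}r_j^{\tilde y_j}(1-r_j)^{1-\tilde y_j}, \tag{11}$$
where the expectation is over the records.

Replacing $w$ by $w+\zeta a$ translates the whole path. With $b_j=a^\top Z_j$, this gives $m_w(\zeta)=E(R_\zeta\mid\omega_i=w)$, where
$$R_\zeta=\exp\Big(-\frac{\zeta a^\top\omega_0}\gamma-\frac{\zeta^2|a|^2}{2\gamma}\Big)\prod_{j\le i}\frac{e^{\zeta b_j\tilde Y_j}}{1-r_j+r_je^{\zeta b_j}}. \tag{12}$$
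We have $|b_j|\le L\gamma d$. For small $c_0$, (6) implies $|\zeta b_j|\le1/2$ on $|\zeta|\le33q$, so the denominators are bounded away from zero. For fixed $w$, the vector $\omega_0$ is bounded. Thus $m_w$ is analytic on that disc.

Uniformly over $r\in[0,1]$ and complex $|y|\le1/2$, we have $|\log(1-r+re^y)-ry|\le A_2|y|^2$ for an absolute constant $A_2\ge1$. Therefore
$$|R_\zeta|\le\exp\{(\mathrm{Re}\,\zeta)M+A_2|\zeta|^2W\},$$
where
$$M=-\frac{a^\top\omega_0}\gamma+\sum_{j\le i}b_j(\tilde Y_j-r_j),\qquad W=\frac{|a|^2}\gamma+\sum_{j\le i}b_j^2.$$
Given the records, $M$ is a centered normal variable followed by bounded martingale increments. Hoeffding's lemma gives $E(e^{tM}\mid\text{records})\le e^{t^2W/2}$. Consequently, for $|\zeta|=32q$ and an absolute constant $A_3$,
$$E|R_\zeta|^q\le E\exp(A_3q^4W).$$

By (6), $A_3q^4b_j^2\le1$ when $c_0$ is small. Also $Eb_j^2\le L^2\gamma^2d$ and $|a|^2/\gamma\le L\theta$. Using independence and $e^x\le1+2x$ on $[0,1]$, we obtain
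$$E|R_\zeta|^q\le\exp(3A_3L^2q^4\theta)\le e^q.$$

By conditional Jensen, $\int|m_w(\zeta)|^q\mu_i(w)\,dw\le e^q$ on the circle $|\zeta|=32q$. Let $G_a$ be the set of $w$ for which the average of $|m_w|^q$ over this circle is at most $e^{2q}$. Markov's inequality gives $\mu_i(G_a^c)\le e^{-q}$.

For $w\in G_a$, the circle average of $|m_w|$ is at most $e^2$. The $k$th Taylor coefficient of $m_w$ is then at most $e^2(32q)^{-k}$ in modulus. Since $m_w(0)=1$, we get $|m_w(\zeta)-1|\le e^2/15<1/2$ for $|\zeta|\le2q$. ∎

**Lemma 3 (Derivatives from differences).** *There are numbers $c_l$, $|l|<q$, with $\sum|c_l|\le\pi/2$ and the following property. If $\psi$ is a quadratic polynomial plus a function that is analytic and bounded by one on $|\zeta|\le2q$, then*
$$\Big|\psi'(0)-\sum_{|l|<q}c_l\{\psi(l+\tfrac12)-\psi(l-\tfrac12)\}\Big|\le\pi4^{-q}.$$

*Proof.* We use the classical central difference series. On polynomials, the operator $\delta P(t)=P(t+\frac12)-P(t-\frac12)$ equals $2\sinh(\partial/2)$, where $\partial$ is differentiation. Hence
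$$\partial=2\,\mathrm{arsinh}(\delta/2)=\sum_{k\ge0}\alpha_k(\delta/2)^{2k}\delta,\qquad\alpha_k=\frac{(-1)^k\binom{2k}k}{4^k(2k+1)},$$
and $\sum|\alpha_k|=\arcsin1=\pi/2$.

On polynomials of degree at most $2q$, the terms with $k\ge q$ vanish. The operator $(\delta/2)^{2k}$ is a combination of integer shifts of size at most $k$, whose coefficients have absolute sum one. This gives numbers $c_l$ for which the formula is exact on such polynomials.

Apply the formula to the Taylor polynomial $P$ of $\psi$ of degree $2q$. We have $P'(0)=\psi'(0)$. Cauchy's estimates give $|\psi-P|\le\sum_{k>2q}2^{-k}=4^{-q}$ on $[-q,q]$, and the bound follows. ∎

**Lemma 4 (Localization).** *We have $|v_i(w)|^2\lesssim N$ for every $w$, and $\mu_i\{\|v_i\|_*>4L\}\le2de^{-q}$.*

*Proof.* By definition, $v_i(w)=w-\beta^*+\gamma\nabla\log\mu_i(w)$. Differentiate (12) at $\zeta=0$ and use $\omega_i=\omega_0+\gamma\sum_{j\le i}(Y_j-\tilde Y_j)Z_j$. This gives
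$$v_i(w)=\gamma E\Big\{\sum_{j\le i}(Y_j-r_j)Z_j\,\Big|\,\omega_i=w\Big\}-\beta^*.$$
Thus $|v_i|^2\le2LN\theta+2L^2\lesssim N$.

Next apply Lemma 2 with $a$ equal to $\gamma\sqrt d$ times each coordinate vector. By Cauchy's estimate, every coordinate of $\gamma\nabla\log\mu_i$ is at most $d^{-1/2}$ in absolute value, outside a set of probability at most $de^{-q}$. Outside that set, $\|\gamma\nabla\log\mu_i\|_*\le1$.

It remains to bound $\|\omega_i-\beta^*\|_*$. Each record involves at most one block, so block $b$ of $\omega_i$ depends on $\omega_0$ only through block $b$. Let
$$E_b=\{\sqrt J\,|\omega_{i,(b)}-\beta^*_{(b)}|>\sqrt{\gamma d}+2L\}.$$
Under a stationary start, Theorem 1 and Gaussian concentration bound the probability of $E_b$ by $\exp\{-2L^2/(\gamma J)\}$. The likelihood ratio of the actual start of block $b$ to its stationary start has second moment
$$\exp(|\beta^*_{(b)}|^2/\gamma)\le\exp\{L^2/(\gamma J)\}.$$
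The Cauchy–Schwarz inequality and (6) give $P(E_b)\le\exp\{-L^2/(2\gamma J)\}\le e^{-q}$.

A union bound over the $J\le d$ blocks now shows that $\|v_i(\omega_i)\|_*\le2L+2\le4L$, with probability at least $1-2de^{-q}$. ∎
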